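# Consistency of Learned Translation Invariant Kernels under Arbitrarily Weak Capacity Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine that optimizes its kernel over all translation invariant kernels can fit any labels with a single cosine. Ghiasi-Shirazi et al. (2010) therefore damp the frequency $r$ by a stabilizer $G(r)$, and they learn the regularization parameter together with the kernel. In this paper, we ask how strong the stabilizer has to be. For noisy labels and inputs with a bounded density on a bounded set, it will be proven that this tuning-free method is Bayes consistent for every regular stabilizer, however slowly it vanishes. For weak stabilizers the method memorizes the noise, and it reaches a margin of the same order on random labels as on informative ones. We then remove the regularization parameter. The hard-margin method remains consistent, in every fixed dimension, whenever the stabilizer is slowly varying, and it is inconsistent for $G(r)\sim r^{-a}$ with arbitrarily small $a>0$. Thus stronger capacity control can destroy consistency. The proofs show that an optimal solution spends all the information in its high frequencies on the label noise, which forces their sum to vanish away from the sample.

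**Keywords:** kernel learning, translation invariant kernels, capacity control, Bayes consistency, benign overfitting

## 1. Introduction

Kernel learning uses one sample to choose both a feature space and a classifier in it. Lanckriet et al. (2004) made this choice by maximizing the margin over a convex set of kernels, and treated the regularization parameter as the weight of one more kernel. Micchelli and Pontil (2005) extended the approach to infinite families. Its statistical justification has rested on uniform convergence, proved by Srebro and Ben-David (2006) for families of finite pseudo-dimension and by Ying and Zhou (2007) for Gaussians of all widths.

Ghiasi-Shirazi et al. (2010) considered all translation invariant kernels. Since cosines have infinite VC dimension, they multiplied the spectrum by a stabilizer $G$. They suggested Gaussian and polynomial stabilizers and left the statistical analysis open. For a weak stabilizer that analysis cannot rest on uniform convergence, because the training error tends to zero even when the Bayes error is positive.

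This leads to the literature on benign overfitting. Bartlett et al. (2020) showed that least squares interpolation can be consistent when the features have independent coordinates with slowly decaying variances. In fixed dimension, most results are negative (Rakhlin and Zhai, 2019; Beaglehole et al., 2023; Karhadkar et al., 2026). Haas et al. (2023) obtained consistency with kernels whose spikes are tuned to the sample size.

Learning the kernel is an $\ell_1$ problem, so the closest results are those of Wang et al. (2022) on basis pursuit and Stojanovic et al. (2022) on the maximum $\ell_1$ margin. Both assume independent Gaussian features, and the latter allows at most $\exp(cl^{1/5})$ of them for $l$ samples. Kur and Bizeul (2026) and Barzilai and Shamir (2026) study non-Euclidean interpolation beyond Gaussian linear models. In our problem, infinitely many features are functions of one input of fixed dimension, and frequencies as large as $\exp(cl)$ are actually used.

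In this work, we determine what such a method learns. The paper is organized as follows. Section 2 states the main theorem, and Table 1 lists the notation. In Section 3, we find which vectors can be produced by cosines of a given frequency. Section 4 proves the converse and shows that cosines attaining this limit are nearly uncorrelated. Sections 5 and 6 prove consistency for weak and strong stabilizers, respectively. Section 7 proves the negative result, and Section 8 concludes the paper.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | input dimension | $l$ | number of samples |
| $Pg$ | expectation of $g$ | $P_lg$ | sample mean of $g$ |
| $\eta(x)$ | conditional mean of $y$ | $\lVert g\rVert_l$ | $(P_lg^2)^{1/2}$ |
| $\lvert\mu\rvert$ | mass of a measure | $C,c$ | constants depending on $P$ and $G$ |

*Table 1: Notations*

## 2. The Learning Problem and the Main Result

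### 2.1 Kernel Selection Criterion

A stabilizer is a continuous nonincreasing function $G>0$ with $G(0)=1$ and $G(\infty)=0$. For a probability measure $p$ on $\mathbb R^n$, let
$$k_p(x,x')=\int\cos(\gamma^T(x-x'))\,G(\|\gamma\|)\,dp(\gamma).$$
Problem (18) of Ghiasi-Shirazi et al. (2010), without the box constraint as in their experiments, is
$$\max_{p,\ 0\le\tau\le1}\ \min_{\alpha\ge0,\ \alpha^Ty=0,\ \sum\alpha_u=2}\ (1-\tau)\sum_{u,u'}\alpha_u\alpha_{u'}y_uy_{u'}k_p(x_u,x_{u'})+\tau\alpha^T\alpha. \tag{1}$$
We call this the *soft method*. Fixing $\tau=0$ gives the *hard method*.

An *atom* is a function $\phi(x)=\cos(\gamma^Tx+\omega)$. Its *level* is $\kappa=n\log(1+\|\gamma\|)$, and its *weight* is $W(\kappa)=w(\|\gamma\|)=G(\|\gamma\|)^{-1/2}$. A positive measure $\mu$ on atoms represents $f_\mu=\int\phi\,d\mu$ at *cost* $\int W\,d\mu$. Let $\|f\|_G$ be the infimum of the costs of representing $f$.

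The Cauchy–Schwarz inequality gives $\|f\|_G\le\|f\|_{k_p}$, and taking $p$ proportional to $W\,d\mu$ shows that $\|f\|_G=\inf_p\|f\|_{k_p}$. By SVM duality, the inner value in (1) is 4 divided by the minimum of $\|f\|_{k_p}^2/(1-\tau)+\|\zeta\|_2^2/\tau$ under the margin constraints. Hence the classifier is the sign of $\hat f=f+b$, where $(f,b,\zeta)$ solves
$$\min\ \|f\|_G+\|\zeta\|_2\quad\text{s.t.}\quad y_u(f(x_u)+b)+\zeta_u\ge1,\quad u=1,\dots,l, \tag{2}$$
with $\zeta=0$ for the hard method. When both labels occur, $|b|\le\|f\|_G+\|\zeta\|_2$.

### 2.2 The Main Theorem

The samples are drawn independently from $P$. We call $P$ *admissible* if $x$ has a bounded density with bounded support and $|\eta|\le\eta_{\max}<1$. No smoothness is assumed.

We call $G$ *regular* if $W$ is $C^2$ with $W'>0$ for large $\kappa$, the limit
$$\beta=\lim_{\kappa\to\infty}2\kappa W'(\kappa)/W(\kappa)\in[0,\infty]$$
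exists, and $\kappa W''/W'\to\beta/2-1$ in case $\beta<1$. The stabilizer $(\log r)^{-\beta}$ has index $\beta$.

Every stabilizer given for large $r$ by a formula in powers, logarithms and exponentials is regular: the limits exist (Hardy, 1910), and l'Hôpital's rule relates them. Regular stabilizers can vanish arbitrarily slowly. An example is $W(\kappa)=1+\sum_j\log\kappa/(\log\kappa+a_j)$ with rapidly growing $a_j$.

**Theorem 1** *Let $P$ be admissible, and let $\hat f$ be any solution.*

*(a) If $G$ is regular, the error of the soft method converges in probability to the Bayes error.*

*(b) If $G$ is regular and slowly varying, that is, $G(2r)/G(r)\to1$, the same holds for the hard method.*

*(c) Suppose that $G(\lambda r)/G(r)\to\lambda^{-a}$ for all $\lambda>0$, where $0<a<n$, and that $\eta$ is not almost surely zero. Then, for all large $l$, the error of the hard method exceeds the Bayes error by a positive constant with probability at least $1/3$.*

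For $\beta<1$, we shall see that the value of (2) is of order $W(l)$ for every admissible $P$. With $G(r)=1/\log\log r$, for instance, the margin is of order $(\log l)^{-1/2}$ even on pure noise.

### 2.3 Conventions

We use countably many events whose probabilities tend to one. Convergence in probability can be checked along subsequences. We may therefore fix samples on which each event eventually holds, and pass to further subsequences.

We use Potter's bounds without further comment. If $F$ is regularly varying with index $\rho$, then $F(x)/F(x')\le2\max_\pm(x/x')^{\rho\pm\epsilon}$ for large $x,x'$ (Bingham et al., 1987, Theorem 1.5.6).

The function $\eta_0$ is smooth and compactly supported, with $|\eta_0|\le\eta_{\max}$ and $P(\eta_0-\eta)^2\to0$. It changes with $l$ as slowly as needed.

For a uniform angle $\Theta$, let $\Lambda(v)=\log Ee^{v\cos\Theta}=\log I_0(v)$, and let $\Psi$ be its convex conjugate. The density $q=e^{v\cos\Theta-\Lambda(v)}$ satisfies $E[q\cos\Theta]=\Lambda'(v)$ and $E[q\log q]=\Psi(\Lambda'(v))$. We need the following standard properties of the Bessel function $I_0$.

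- Near zero, $\Lambda(v)=v^2/4-v^4/64+O(v^6)$ and $\Psi(m)\sim m^2$.
- For $v\ne0$, $\Lambda(v)<v^2/4$ and $\Lambda''(v)\asymp(1+v^2)^{-1}$.
- As $v\to\infty$, $1-\Lambda'(v)\sim1/(2v)$ and $v-\Lambda(v)=\frac12\log v+O(1)$.

## 3. Fitting the Labels with High Frequencies

We show that atoms of level about $\log l+\sum_u\Psi(m_u)$ contain the vector $m$ in their convex hull, up to a small error. For independent vertices, this phenomenon goes back to Dyer et al. (1992).

Let $\mathcal I_0=\{1,\dots,l\}$. For $j\ge1$, let $\mathcal I_j$ index the samples that have another sample within distance $2^{1-j}l^{-1/n}$. Then $E|\mathcal I_j|\le Cl2^{-jn}$.

**Lemma 2** *Let $v_1,\dots,v_l$ be fixed functions of $(x,y)$, bounded by $V\ge l^{-1/2}$. Put $m_u=\Lambda'(v_u)$ and $k=\sum_uP\Psi(m_u)$. Let $B\ge V+\log(2+lV^2)$ and $\Delta=C_0(B+V\sqrt{lB})$, with $C_0$ a large constant. With probability at least $1-e^{-B}$, there is a probability measure $\mu$ on atoms of level at most $\log l+k+\Delta$ whose errors $e_u=f_\mu(x_u)-m_u(x_u,y_u)$ satisfy $\|e\|_l\le Ve^{-B}$.*

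*If $V\le1$, then outside a further event of probability $O(1/B)$, we also have $\|e1_{\mathcal I_j}\|_l\le CB^2V2^{-j/4}$ for all $j$.*

**Proof** Let $\pi$ be the uniform distribution on these atoms. Their frequencies fill a ball of volume $\mathcal V\ge cle^{k+\Delta}$. Suppose that $A(x,y,\vartheta)$ is periodic with mean zero in $\vartheta$ and $|\partial_\vartheta^2A|\le L$. Write $A_\phi=A(x,y,\gamma^Tx+\omega)$. Applying Plancherel's theorem to each term of the Fourier series of $A$ gives
$$\int(PA_\phi)^2d\pi\le\frac{CL^2}{\mathcal V},\qquad P\Big(\int A_\phi\, g(\phi)\,d\pi\Big)^2\le\frac{CL^2}{\mathcal V}\int g^2d\pi. \tag{3}$$

Let $q_u=e^{v_u\phi-\Lambda(v_u)}$, $F=\prod_uq_u(x_u,y_u)$ and $\epsilon=e^{-C_1B}$. We choose $C_1$ large, and then $C_0$ larger. Call $\phi$ good if
$$\sum_u\big(|Pq_u-1|+|P[q_u\log q_u]-P\Psi(m_u)|\big)\le\epsilon.$$
By (3), the other atoms have measure at most $\epsilon$. All integrals below are over good atoms.

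Put $k'=k+\Delta/2$ and $\Xi(F)=\min(F,e^{k'})$. Hoeffding's inequality, under the product law with density proportional to $F$, gives
$$E[F\,1\{\log F>k'-2V\}]\le\epsilon. \tag{4}$$
So $X=\int\Xi(F)\,d\pi$ has $EX\ge1-C\epsilon$.

For fixed $\phi$, (3) shows that $\sum_u|P[(q_u-1)(q_u')-(q_u-1)]|\le\epsilon$ for all atoms $\phi'$ outside a set of measure $\epsilon e^{-k'}$. For such pairs $E[FF']\le e^{3\epsilon}$. For the others, $E[\Xi(F)\Xi(F')]\le2e^{k'}$. Hence $EX^2\le1+C\epsilon$, and $X\ge1/2$ with probability $1-C\epsilon$.

Take $d\mu=X^{-1}\Xi(F)\,d\pi$, and define
$$A_u=\int(\phi(x_u)-m_u)\,q_u\,\Xi(F/q_u)\,d\pi.$$
The factor $\Xi(F/q_u)$ does not involve sample $u$. So (3) gives $EA_u^2\le Ce^{CV+k'}/\mathcal V\le\epsilon^2V^2$. Moreover,
$$|Xe_u-A_u|\le CVe^{4V}\int F\,1\{\log F>k'-2V\}\,d\pi.$$
The first assertion follows from (4) and Markov's inequality.

For $V\le1$, define $A_{uu'}$ in the same way with $\Xi(F/(q_uq_{u'}))$. It is independent of sample $u'$, and
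$$EA_{uu'}^2\le V^2,\qquad|Xe_u-A_{uu'}|\le CV\int F\,d\pi.$$
The sum of $A_{uu'}^2$ over pairs at distance at most $2^{1-j}l^{-1/n}$ therefore has expectation at most $CV^2l2^{-jn}$. Applying Markov's inequality to these sums, to $|\mathcal I_j|$ and to $\int F\,d\pi$ proves the second assertion. ■

The remaining errors can be removed with bump functions.

**Lemma 3** *If $G$ is regularly varying, every $e\in\mathbb R^l$ is interpolated at cost at most $C\sum_{j\ge0}w(2^jl^{1/n})\|e1_{\mathcal I_j}\|_2$.*

**Proof** Let $d=2^{-j}l^{-1/n}$. Around each sample of $\mathcal I_j\setminus\mathcal I_{j+1}$, place a smooth bump of height $e_u$ and radius $d/2$. The supports are disjoint and contain no other sample. Thus the Fourier transform of the sum, multiplied by $(1+d\|\gamma\|)^m$, has $L^2$ norm at most $C_md^{n/2}\|e1_{\mathcal I_j}\|_2$. For large $m$, the function $w(\|\gamma\|)(1+d\|\gamma\|)^{-m}$ has $L^2$ norm at most $Cw(1/d)d^{-n/2}$. Apply the Cauchy–Schwarz inequality and sum over $j$. ■

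## 4. Codes and Resonances

### 4.1 Sparse Approximation

A *code* is a deterministic countable family of objects with lengths $H$ such that $\sum e^{-H}\le1$. Lengths add when objects are described one after another.

Suppose that each object defines functions $Y_u>0$ with $\prod_uPY_u\le2$. By Markov's inequality, with probability $1-O(l^{-2})$ all objects satisfy
$$P_l\log Y\le(H+2\log l)/l. \tag{5}$$
In particular, $P_l\psi\le\log Pe^\psi+(H+2\log l)/l$ for coded functions $\psi$. We also use Hoeffding's inequality with a union bound. The sample mean of a coded function bounded by $L$ is within $CL\sqrt{(H+\log l)/l}$ of its mean, and also of its conditional mean given the inputs.

The following is Maurey's sampling argument, as used by Barron (1993) and Schapire et al. (1998). Assign lengths $\ell(\phi)>0$ to countably many atoms, and put
$$\mathcal Z=\prod_\phi(1-e^{-\ell(\phi)})^{-1},\qquad N(\mu)=\int\sqrt{\ell/l}\,d\mu.$$
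Given $t>0$, let $a_\phi=t^{-1}\sqrt{\ell(\phi)/l}$, and draw independent Poisson numbers $n_\phi$ with means $\mu(\phi)/a_\phi$. The *approximant* $F=\sum n_\phi a_\phi\phi$ is coded with length $H=\sum n_\phi\ell(\phi)+\log\mathcal Z$, and
$$EF=f_\mu,\qquad\operatorname{Var}F(x)=\int a_\phi\phi(x)^2d\mu\le N(\mu)/t,\qquad EH=tlN(\mu)+\log\mathcal Z. \tag{6}$$

A sequence of functions is *simple* if it is within $o(1)$ in $L^2(P+P_l)$ of coded functions of length $o(l)$. By (6), $f_\mu$ is simple if $N(\mu)\to0$ and $\log\mathcal Z=o(l)$.

We use two discretizations. The *grid* has mesh $l^{-3}$ in $\gamma$ and $\omega$. Rounding an atom toward zero changes it by $O(l^{-3})$ on the support of $P$ and does not raise its weight. Grid atoms with $\kappa\le l^2$ can be given the lengths $\kappa+C\log l$. The second discretization is coarser.

**Lemma 4** *Let $G$ be regularly varying and $\epsilon>0$. There is a lattice of frequencies and phases such that, on the support of $P$, every atom of weight $W$ is represented by lattice atoms at cost at most $(1+\epsilon)W$.*

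**Proof** The ratio $\rho(\gamma')=\sup_\gamma w(\|\gamma+\gamma'\|)/w(\|\gamma\|)$ is continuous and polynomially bounded, and $\rho(0)=1$. Let $\chi$ be the convolution of three functions: the uniform density on the ball of radius $L$, the indicator of the ball of radius $L+2\sqrt L$, and a smooth probability density dilated to radius $\sqrt L$.

For large $L$, $\chi=1$ on the support of $P$. Writing $\chi=\int\hat\chi e^{i\gamma^Tx}d\gamma$, the Cauchy–Schwarz inequality and the decay of the third Fourier factor give $\int|\hat\chi|\rho\to1$. Expand $\chi(x)e^{i\gamma^Tx}$ in a Fourier series of large period. Its cost divided by $W$ is bounded by a Riemann sum of this integral. Finally, write each phase as a positive combination of the two nearest lattice phases. ■

### 4.2 Resonant Atoms

A *type map* is a sequence $\xi=(\xi_u)$ of functions of $(x,y)$ with at most $\sqrt l$ values in all. The type of sample $u$ is $\xi_u(x_u,y_u)$.

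A frequency $\gamma$ is *visible* if $|P[1\{\xi_u=\xi_0\}e^{i\gamma^Tx}]|>l^{-5}$ for some $u$ and $\xi_0$. These Fourier transforms are Lipschitz and bounded in $L^2$, so $l^C$ unit balls cover the visible frequencies.

An atom is *resonant* if $a\gamma$ is visible for an integer $1\le a\le l$. A pair of nonresonant atoms is resonant if $a\gamma+a'\gamma'$ is visible for integers $0<|a|,|a'|\le l$. There are at most $l^C$ resonant grid atoms, and each grid atom forms a resonant pair with at most $l^C$ others.

Let $v$ be a function of the type with $|v|\le\sqrt l$. We call it a *tilt*, and put
$$q_\phi=e^{v\phi-\Lambda(v)},\qquad\psi_\phi=\phi-\Lambda'(v).$$
The Fourier coefficients of $q_\phi$ in the angle are bounded by $\min(1,(|v|/2)^{|a|}/|a|!)$. For nonresonant atoms and pairs, the expectations below may therefore be computed as if the angles were independent and uniform given the type. The error is $O(l^{-2})$.

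Tilts and other bounded functions of the type can be rounded to a fine polynomial precision and coded with length $O(\sqrt l\log l)$. For a coded type map of length $H$, we write $\varrho=(H+l^{3/4})/l$ and assume $\varrho\le1$. The next two lemmas hold with probability tending to one, simultaneously for all coded type maps, all tilts and all grid atoms with $\kappa\le l^2$.

**Lemma 5**

*(i) Let $v^\circ=yp(\eta)/(1+y\eta)$, where $|p|,|p'|\le C$. Then $|P_l[v^\circ\phi]|\le C\sqrt{(\kappa+\log l)/l}$. If $\phi$ is resonant, then $|P_l[v^\circ\phi]|\le C\sqrt\varrho$.*

*(ii) If $\phi$ is not resonant, then $P_l\log q_\phi\le\kappa/l+C\varrho$.*

*(iii) Let $|v|\le V$, where $1\le V\le\sqrt l$. Some probability measure on atoms of level at most $lP_l\Psi(\Lambda'(v))+ClV\sqrt\varrho$ represents $\Lambda'(v)+O(1/l)$ at every sample.*

**Proof** For (i), note that $E[v^\circ\mid x]=0$ and use Hoeffding's inequality. The bound is uniform in $p$ because $p(\eta)$ is a bounded mixture of indicators $1\{\eta>s\}$, which define at most $l+1$ subsets of the sample. Part (ii) is (5). Part (iii) is Lemma 2 with $B=2\varrho l$, together with a union bound and Hoeffding's inequality for $\Psi(\Lambda'(v))$. ■

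An atom that nearly attains (ii) has no length left for any other correlation with the sample.

**Lemma 6** *Let $\mu$ be supported on nonresonant atoms, each with its own tilt $t_\phi v$, where $t_\phi>0$. Suppose that $P_l\log q_\phi\ge\kappa/l-\epsilon$ for all of them, where $\varrho\le\epsilon\le1$.*

*(a) For every function $|\chi|\le1$ of the type, $|P_l[\chi\psi_\phi]|\le C\sqrt\epsilon$.*

*(b) Suppose also that $|\mu|\le L$, and that $L^{-1}\le t_\phi|v|\le L$ on a set $\mathcal A$ of types with $P_l(\mathcal A)\ge1/2$. Then*
$$Pf_\mu^2\le CL^C\Big(\sqrt\epsilon+P_l\Big|\int\psi_\phi\,d\mu\Big|\Big).$$

**Proof** Apply (5) to $q_\phi(1\pm c\sqrt\epsilon X)$, where $X$ is $\chi\psi_\phi$ or $1_{\mathcal A}(\psi_\phi^2-\Lambda''(t_\phi v))$. Subtracting the assumed lower bound and expanding the logarithm gives $|P_lX|\le C\sqrt\epsilon$. This proves (a), and also
$$P_l[1_{\mathcal A}\psi_\phi^2]\ge cL^{-2}-C\sqrt\epsilon.$$
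For a nonresonant pair, the same argument with $q_\phi q_{\phi'}$ gives $|P_l[1_{\mathcal A}\psi_\phi\psi_{\phi'}]|\le C\sqrt\epsilon$.

A resonant pair has length $\min(\kappa,\kappa')+C\log l$. Applying (5) to $(q_\phi+q_{\phi'})/2$ yields
$$P_l\log\cosh\big(\tfrac12\log(q_\phi/q_{\phi'})\big)\le C\epsilon,$$
so $P_l|\log(q_\phi/q_{\phi'})|\le C\sqrt\epsilon$. This logarithm equals $t_\phi v\psi_\phi-t_{\phi'}v\psi_{\phi'}$ plus a function of the type. Multiplying it by $1_{\mathcal A}\psi_\phi/(t_{\phi'}v)$ and using (a), we obtain
$$P_l[1_{\mathcal A}\psi_\phi\psi_{\phi'}]\ge cL^{-4}-CL^2\sqrt\epsilon.$$

Now expand $P_l[1_{\mathcal A}(\int\psi_\phi d\mu)^2]$. It follows that the $\mu\otimes\mu$ measure of the resonant pairs obeys the bound in (b). All other pairs have $|P[\phi\phi']|\le1/l$, which proves (b). ■

## 5. Weak Stabilizers

In this section $\beta<1$, and both methods are treated together. We divide all costs by $W(l)$, and let $J$ be the resulting value of (2). By homogeneity, any competitor satisfying the constraints with right side $m$ costs at least $Jm$. We round a nearly optimal representation of the solution to the grid. The resulting errors are $O(1/l)$ and are absorbed below.

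Lemma 5(iii) with $v=y$ gives $J\le C$. Since $\beta<1$,
$$\min\big(1,\sqrt{(\kappa+\log l)/l}\big)\le C\,W(\kappa)/W(l), \tag{7}$$
and for $\kappa\le l/K$ the constant becomes arbitrarily small as $K$ and $l$ grow. The offset and $\zeta$ contribute only $O(W(l)\sqrt{\log l/l})=o(1)$ to correlations with $v^\circ$. Averaging the constraints against $1/(1+y\eta)$ and using Lemma 5(i) therefore gives $J\ge c$.

### 5.1 An Exchange Inequality

Fix a type map and numbers $K,\bar K$. Call an atom *high* if it is nonresonant and $\kappa\ge l/K$. Let $\mu$ be the high part of the solution, $h=f_\mu$, and let $J_h$ be its cost. Define
$$\tilde\kappa=\min(\kappa,\bar Kl),\quad t_\phi=\frac{W(l)}{lW'(\tilde\kappa)},\quad\Omega=\int\frac{d\mu}{t_\phi},\quad M(v)=\int\Lambda'(t_\phi v)\,d\mu.$$
Given a function $v$ of the type, assign the tilt $t_\phi v$ to $\phi$, and suppose that these tilts are bounded by $V\ge1$. Put
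$$S_\phi=\tilde\kappa/l-P_l\log q_\phi,\qquad S=\int S_\phi t_\phi^{-1}d\mu.$$
We shall always have $\bar K\ge C+\log V$. Then $S_\phi\ge1$ when $\kappa\ge\bar Kl$, and $S_\phi\ge-C\varrho$ in all cases.

**Lemma 7** *Some function equals $M(v)+O(|\mu|/l)$ on the sample and costs at most*
$$J_h-S+P_l[v(M(v)-h)]+CV\sqrt\varrho\,\Omega.$$

**Proof** Replace each atom by the measure from Lemma 5(iii) for its tilt. Since $W$ is eventually concave, the cost per unit mass increases by at most
$$t_\phi^{-1}\big(P_l\Psi(\Lambda'(t_\phi v))+CV\sqrt\varrho-\tilde\kappa/l\big).$$
Substitute $\Psi(\Lambda'(t_\phi v))=\log q_\phi-t_\phi v\psi_\phi$ and integrate. ■

### 5.2 Positive Index

Let $0<\beta<1$, and let $K=\bar K$ be a large constant. The type is $(y,\bar\eta)$, where $\bar\eta$ is $\eta_0$ rounded toward zero to a multiple of $l^{-1/10}$. The mass $|\mu|$ is bounded, and the numbers $t_\phi$ lie in a compact subset of $(0,\infty)$. The argument that gave $J\ge c$ also gives $|\mu|\ge1/2$.

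For $|e|\le\eta_{\max}$ and $\lambda>0$, define $p(e)$ and $\varphi(e)$ by
$$M\Big(\frac{p(e)}{1\pm e}\Big)=M(\lambda)\mp\varphi(e).$$
Adding the two equations shows that $(1-\eta_{\max})\lambda\le p\le2\lambda$ and $|p'|\le p/(1-\eta_{\max})$. Choose $\lambda$ so that $Pp(\eta)=J$. The resulting bounds on $p$ and $p'$ do not depend on $K$. Uniformly in $l$, the function $\varphi$ is Lipschitz and $e\varphi(e)\ge ce^2$.

Take $v=yp(\bar\eta)/(1+y\bar\eta)$. Then $\|v-v^\circ\|_l\to0$, $P_l|v^\circ|=J+o(1)$, and $M(v)=yM(\lambda)-\varphi(\bar\eta)$. To the function in Lemma 7, add a polynomial in $\eta_0$ that uniformly approximates $\varphi(\bar\eta)$. If the degree grows slowly, it costs $o(1)$. The resulting competitor has right side $M(\lambda)+o(1)$. As $P_l[vM(v)]=JM(\lambda)+o(1)$, optimality gives
$$S+P_l[v^\circ h]\le J_h+o(1).$$

Let $D=y\hat f+\zeta-1\ge0$. By (7) and Lemma 5(i), for large $K$,
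$$P_l[v^\circ h]\ge J+P_l[|v^\circ|D]-\tfrac12(J-J_h)-o(1).$$
Consequently $S$, $J-J_h$ and $P_lD$ all tend to zero.

Put $g=\hat f-h$. Its atoms of level above $l$ have mass $o(1)$, and the rest satisfy $N\to0$ by (7). Hence $g$ is simple. Refine the type by a rounded approximant $\bar g$ of $g$, clipped at a large constant. We still have $\varrho\to0$.

An atom that becomes resonant has $P_l[v\phi]=o(1)$ by Lemma 5(i), and so $S_\phi\ge1/K-o(1)$. After removing mass $o(1)$ from $\mu$, Lemma 6 therefore applies with $\epsilon\to0$. In empirical measure,
$$\int\psi_\phi\,d\mu=h-M(v)=y(1-M(\lambda))+\varphi(\bar\eta)-\bar g+o(1).$$
Apart from the error term, the right side is a bounded function of the type. Using it as $\chi$ in Lemma 6(a) shows that both sides tend to zero. Lemma 6(b) then gives $Ph^2\to0$.

By Hoeffding's inequality, the right side also tends to zero under $P$. Both labels have conditional probability at least $c$, so $M(\lambda)\to1$. Thus $\hat f-\varphi(\eta)\to0$ in $P$-measure, which proves consistency.

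### 5.3 Index Zero

When $\beta=0$, the useful part of $\hat f$ tends to zero, and finer estimates are needed. Let $\beta_l=2lW'(l)/W(l)$. Let $R$ be the largest number in $[1,\sqrt l]$ with $W(l/R)\ge W(l)/2$.

The derivative $W'$ is regularly varying with index $-1$. If $R<\sqrt l$, integrating it over $[l/R,l]$ gives $1\le C_\epsilon\beta_lR^\epsilon$ for every $\epsilon>0$. Also $\beta_l$ is slowly varying. Hence
$$R\to\infty,\qquad1/\beta_l=R^{o(1)}.$$
Take $r=R^{-1/100}$, $K=\beta_l^{-1/2}$ and $\bar K=\log R$. Uniformly over high atoms, $t_\phi\to\infty$ and $t_\phi\le R^{o(1)}$.

**The type map.** Let $g$ consist of the offset and the atoms of level at most $l/R$. It has $N\le R^{-1/3}$. By (6), some $\tilde g$ of length $O(lR^{-1/3})$ satisfies
$$(P+P_l)(\tilde g-g)^2\le CR^{-1/3}.$$
Clip $\tilde g$ at a constant exceeding $2J+2$, and round it to a multiple of $r$. At the $O(lR^{-1/3}r^{-2})$ indices where $|g-\tilde g|+\zeta>r$, use instead the clipped and rounded number $g(x_u)+y_u\zeta_u$. Call the result $\bar g$.

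Listing these indices and values keeps the length below $lR^{-1/4}$. The type is $(y,\bar g,\bar\eta)$, where $\eta_0$ is now rounded toward zero to a multiple of $r$. Thus $\varrho\le2R^{-1/4}$. All functions of the type averaged below are $O(1/r)$, so their Hoeffding errors are $O(r)$. The error in Lemma 7 will be $O(r)$ as well.

Write $\hat f=g+g_0+h$. Let $\iota$ be the mass of the atoms in $g_0$. They cost at least $\iota/2$, and $P_l[v^\circ g_0]=o(\iota)$ by Lemma 5(i).

Put $\delta=|\mu|-1$ and $\varsigma=\delta+\iota+3r$. The constraints imply $y\bar g\ge-\varsigma$. At samples with $|\bar g|>\varsigma$, the label is therefore determined by $\bar g$. By Hoeffding's inequality, these samples form a fraction $O(R^{-1/8})$. In particular, $\varsigma\ge0$.

From now on, $\bar g$ is clipped at $\pm\varsigma$. Then $yg+\zeta\ge y\bar g-3r$ at every sample. The bounded quantity
$$D=y(\bar g+g_0+h)-1$$
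is at least $-3r$ outside the exceptional fraction. Averaging against $1/(1+y\eta)$ gives $|\mu|\ge1-o(1)$. Consequently $R^{-o(1)}\le\Omega=o(1)$, and uniformly for $v\ge c$,
$$M(v)=1+\delta-(1+o(1))\,\Omega/(2v). \tag{8}$$

**First comparison.** For $\lambda\in[J/2,2J]$, take $v=\lambda y/(1+y\bar\eta)$ and $d=\Omega/(2\lambda)$. Add $d\eta_0$, of cost $o(\Omega)$, to the function in Lemma 7. By (8), this competitor has right side $1+\delta-d+o(\Omega)$. Also,
$$M(v)-h=y(\delta-d)-d\bar\eta+\bar g+g_0-yD+o(\Omega).$$
We have $P_l|v|=\lambda+o(1)$ and $P_l|E[v\mid x]|=o(1)$. Optimality therefore gives
$$\iota/4\le(\lambda-J)(\delta-d)+o(\Omega+|\delta|).$$
Taking $\lambda$ close to $J$ on either side, and then $\lambda=J$, yields
$$\delta\sim\Omega/(2J),\qquad\iota=o(\delta). \tag{9}$$

**Second comparison.** Let $\epsilon_0=C_2(\iota+r)/\delta$, with $C_2$ a large constant. For $\epsilon_0\le\epsilon\le1/2$, put
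$$\theta=(1-\epsilon)\bar g/\delta+\epsilon\bar\eta.$$
Then $|\theta|\le1-c\epsilon$. Define $v$ by $M(v)=y-\delta\theta$. By (8) and (9), $v=(J+o(1))y/(1+y\theta)$. In particular, $|v|\le C/r$, and we may take $V=R^{1/50}$.

Add $(1-\epsilon)g+\epsilon\delta\eta_0$ to the function in Lemma 7, and use the slack $(1-\epsilon)\zeta$. This competitor has right side $1-O(r)$. Since
$$M(v)-h=\frac{\epsilon\delta}{1-\epsilon}(\theta-\bar\eta)+g_0-yD,$$
optimality gives
$$S+\frac\iota2+P_l[|v|D]+\frac{\epsilon\delta}{1-\epsilon}P_l[v(\bar\eta-\theta)]\le P_l[vg_0]+o(\epsilon\delta)+O(r). \tag{10}$$

Let $X=P_l[(\eta-\theta)^2/(1-\theta^2)]$. Given $x$, the conditional mean of $y/(1+y\theta)$ is $(\eta-\theta)/(1-\theta^2)$. Its conditional mean distance from $y/(1+y\eta)$ is the absolute value of the same expression. Treating the cases $|\theta|\le(1+\eta_{\max})/2$ and $|\theta|>(1+\eta_{\max})/2$ separately, we obtain
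$$P_l|v|\le C(1+X),\qquad P_l[v(\bar\eta-\theta)]\ge cX-o(1),\qquad P_l[vg_0]\le\iota(\tfrac18+CX).$$
Moreover, $P_l[|v|D]\ge P_l|vD|-Cr(1+X)$. For large $C_2$, inequality (10) becomes
$$S+\iota/4+P_l|vD|+c\epsilon\delta X\le o(\epsilon\delta)+O(r). \tag{11}$$

**Conclusion.** Recall that $S\ge-O(r)$. Taking $\epsilon=1/2$ in (11) gives $X\to0$, so $\bar g/\delta\to\eta$ in empirical measure. The same holds for $\tilde g/\delta$. Rounding $\delta$ and applying Hoeffding's inequality transfers this convergence to $P$. Hence $g/\delta\to\eta$ in $P$-measure.

Taking $\epsilon=\epsilon_0$ shows that $S$, $\iota$ and $P_l|h-M(v)|$ are $O(r)$. Atoms with $S_\phi>\sqrt r$ have mass at most $R^{o(1)}\sqrt r$. Apply Lemma 6(b) to the others, with $L=R^{o(1)}$ and $\mathcal A=\{|\theta|\le(1+\eta_{\max})/2\}$. It gives
$$P(g_0+h)^2\le R^{-c}=o(\delta^2).$$
Therefore $\hat f/\delta\to\eta$ in $P$-measure. Parts (a) and (b) of Theorem 1 are now proved for $\beta<1$.

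## 6. Strong Stabilizers

In this section $\beta\ge1$. Put $z=y-\eta$, $\sigma^2=1-\eta^2$ and $s^2=P\sigma^2$.

### 6.1 The Optimal Cost

Suppose first that $G$ is slowly varying, and write $T=\kappa-\log l$. Choose $T_1\to\infty$ slowly enough that $W(\log l\pm T_1)\sim W(\log l)$. Choose $T_0\to\infty$ with $T_0=o(T_1)$. Apply Lemma 4 with $\epsilon\to0$ so slowly that at most $T_0^{1/4}e^x$ lattice atoms have level at most $x$. Assign the lengths
$$\ell=\begin{cases}e^{T/2},&T\le-T_0,\\(1+1/T_0)(T+2T_0),&T>-T_0.\end{cases}$$
Summing over unit intervals of $T$ gives $\log\mathcal Z=o(l)$. In this section, $\ell$ is replaced by $\min(\ell,4l)$ in the definition of $N$.

If $G$ is not slowly varying, then $\beta=\infty$ and $W\ge c(1+\kappa)$. We then make the same construction for the weight $1+\kappa$.

**Lemma 8** *Under the assumptions of Theorem 1(a) or 1(b), $\hat f$ has a lattice representation $\mu$ with*
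$$N(\mu)+\|\zeta\|_l\le s+o(1).$$
*Atoms with $T\le-T_0$ contribute $o(1)$ to $N(\mu)$.*

**Proof** Let $G$ be slowly varying, and put $\Gamma=\sup_\kappa\sqrt{\min(\ell,4l)}/W(\kappa)$. Then $\Gamma=l^{o(1)}$ and $\Gamma W(\log l)\ge(1-o(1))\sqrt{T_1}$. For $T\le-T_0$, the ratio is $O(1/W(\log l))=o(\Gamma)$.

Levels with $T\le T_1/2$ cannot attain the supremum. Since $\beta\ge1$, lowering a level from $[\epsilon l,5l]$ to $\epsilon l$ loses at most a factor $1+o(1)$. So some level $\kappa=\log l+T$ satisfies
$$T\to\infty,\qquad T=o(l),\qquad\sqrt T/W(\kappa)\sim\Gamma.$$

Choose $\theta$ with $lP\Psi(\theta(y-\eta_0))=T-T^{4/5}$. Then $\theta\sim\sqrt{T/l}/s$. Apply Lemma 2 with $m_u=\theta(y-\eta_0)$, $V=C\theta$ and $B=\sqrt T$. Divide the resulting function by $\theta$ and add $\eta_0$. The cost is at most $(s+o(1))\sqrt l/\Gamma$. The remaining errors in the labels satisfy
$$\|e1_{\mathcal I_j}\|_l\le C\min(e^{-\sqrt T},T2^{-j/4}).$$
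By Lemma 3, they can be removed at cost $C\sqrt{lT}e^{-\sqrt T/2}W(\log l)=o(\sqrt l/\Gamma)$.

The soft method can also use $\eta_0$ with slack variables, at cost $(s+o(1))\sqrt l$. Its value is thus at most $(s+o(1))\sqrt l/\max(1,\Gamma)$. For both methods, the lemma follows from
$$N(\mu)\le(1+o(1))\Gamma\|f\|_G/\sqrt l+l^{-3/4}|b|.$$
If $G$ is not slowly varying, use the soft competitor and note that $\Gamma\to0$ for the weight $1+\kappa$. ■

Pass to a subsequence on which $N(\mu)\to N_0$, and put $\bar z=(N_0/s)z$.

### 6.2 The Classifier on the Sample

**Lemma 9** *In empirical measure, $\hat f-\eta-\bar z\to0$. For some $\epsilon_l\to0$, the atoms with $\ell>\epsilon_ll$ have mass $o(1)$.*

**Proof** Let $a=\min(\ell/l,4)$. We may assume that the distribution of $a$ under $\sqrt a\,d\mu$ converges to a measure $\nu$ on $[0,4]$, of mass $N_0$. Fix a small $t$ with $\nu\{t\}=0$, and let $f_t$ be the part of $\hat f$ with $a>t$. By dominated convergence, its limiting mass is $o(t^{-1/2})$ as $t\to0$.

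Use Lemma 5 with a rounding of $z$ as the type and of $2\sqrt a\,z/s$ as the tilt. Since $\Lambda(v)\le v^2/4-cv^4$ on bounded sets,
$$P_l[z\phi]\le s\sqrt a(1-ca)+o(1)\qquad(a>t). \tag{12}$$
For $a=4$ this follows directly from $P_l|z|\le s+o(1)$.

Let $F=\hat f-f_t+Z$ be the approximant (6) of the remaining part, with parameter $t$. Its jumps are at most $t^{-1/2}$, so $E|Z|^3\le Ct^{-3/2}$. The Riemann–Lebesgue lemma and Hoeffding's inequality give $P_l[\sigma^2\phi^2]\le s^2/2+C\sqrt t+o(1)$ for its atoms with $T>-T_0$. Hence
$$P_l[\sigma^2EZ^2]\le(s^2/2+C\sqrt t)\,\nu[0,t]/t+o(1).$$

Let $\Lambda_x(u)=\log E[e^{uz}\mid x]$ and $\lambda=2t/s$. Apply (5) to $\log Y=\lambda zF-\Lambda_x(\lambda F)$, and average over $F$. The function $\log Y$ increases with $yF$. We may therefore replace $\hat f$ on the left side by $f^\circ=y\min(y\hat f,2)$, which has bounded empirical norm. Use
$$\Lambda_x(u+u')\le\sigma^2u^2/2+C(|u|^3+|uu'|+u'^2)$$
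with $u=\lambda Z$ and $u'=\lambda(f^\circ-f_t)$. This gives
$$\limsup_lP_l[z(f^\circ-f_t)]\le s\,\nu[0,t]+o_{t\to0}(1).$$

Add (12) and let $t\to0$. At an optimum $\zeta=(1-y\hat f)_+$, so
$$s^2-P_l[|z|\zeta]+P_l[|z|(yf^\circ-1)_+]\le sN_0-cs\int a\,d\nu+o(1).$$
Lemma 8 and the Cauchy–Schwarz inequality give $P_l[|z|\zeta]\le s^2-sN_0+o(1)$. Hence $\int a\,d\nu=0$ and $(yf^\circ-1)_+\to0$. Asymptotic equality in the Cauchy–Schwarz inequality gives $\|\zeta-(1-N_0/s)|z|\|_l\to0$. Both assertions follow. ■

We discard the atoms with $\ell>\epsilon_ll$. If $N_0=0$, then $\hat f$ is simple, and Lemma 9 gives $\hat f\to\eta$ in $P$-measure. Assume from now on that $N_0>0$.

### 6.3 The Classifier off the Sample

Fluctuations of $\hat f$ off the sample require large Fourier coefficients. Such coefficients allow an approximant with smaller variance, and we show that it would carry too much information about the sample.

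**Cells.** Partition the atoms with $T>-T_0$ according to cubes of side $L$ in the coordinates $(|\gamma_1|,\dots,|\gamma_n|)$. Let $L\to\infty$ so slowly that a cell has at most $\sqrt{T_0}$ atoms. Within cell $j$, the length is $(1+o(1))\ell_j$ for some $\ell_j$. Choose an integer shift of the partition for which atoms within $\sqrt L$ of a boundary contribute $o(1)$ to $N$.

Let $\mu_j$ be the part of $\mu$ in cell $j$. For $t=1,1/2,1/3,\dots$, define
$$Q_j=\int\sqrt{l/\ell}\,d\mu_j,\qquad h_t=\sum_{Q_j\le1/t}f_{\mu_j},\qquad U_t=\sum_{Q_j\le1/t}f_{\mu_j}^2.$$
Since $|\mu_j|^2\le Q_jN(\mu_j)$, the function $U_t$ has mass at most $N(\mu)/t$ and levels $o(l)$. It is therefore bounded and simple.

For fixed $t$ and $A$, we claim that
$$\limsup_lP[\sigma^2(\min(h_t^2,A)-U_t)]\le0. \tag{13}$$
The integrand is bounded. We can therefore replace $\sigma^2$ times the input density by an $L^1$ approximation that is nonnegative and bandlimited. In the integral of $h_t^2-U_t$ against it, only boundary atoms of adjacent cells interact. Each cell has mass at most $2\sqrt{\ell_j/l}/t$, so these interactions total $o(1)$. This proves (13).

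Choose $t_l\to0$ slowly, and put $h=h_{t_l}$ and $g=\hat f-h$. By a diagonal argument, for every $A$,
$$\limsup_lP[\sigma^2\min(h^2,A)]\le\sup_t\lim_lP[\sigma^2U_t]. \tag{14}$$

The function $g$ is simple. Indeed, the cells with $Q_j>1/t_l$ satisfy $\sum\ell_j=o(l)$, so they can be listed with length $o(l)$. They contain $o(l)$ atoms. Once listed, these atoms can be assigned length 1, which makes their contribution to $N$ vanish. The atoms with $T\le-T_0$ are covered by Lemma 8.

**A better approximant.** Approximate $h$ as in (6), with one change. In each cell with $Q_j\le1/t$, select at most one atom, choosing $\phi$ with probability $\mu(\phi)/a_\phi$. The mean and the expected length are unchanged. The variance becomes
$$\frac{N(h)}{2t}+\int a_\phi(\phi^2-\tfrac12)\,d\mu-U_t,$$
where $N(h)$ and the integral refer to the atoms of $h$.

The middle term is a cosine sum of bounded mass. Each cell contributes mass at most $\epsilon_l/(tt_l)$, which tends to zero if $t_l$ is slow enough. By the Riemann–Lebesgue lemma, this term tends to zero in $L^2(P)$. Its square has bounded mass and levels $o(l)$, so it also tends to zero in $L^2(P_l)$.

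All jumps tend to zero. Hence Lindeberg's theorem applies uniformly in $x$.

**Passing to the limit.** Let $\Sigma=(\eta,g,(U_t)_t)$. Along a subsequence, the laws of $(\Sigma,y,h,\hat f)$ under $P_l$ and $P$ converge to laws $\mathbb Q$ and $\mathbb P$, where infinite values are allowed. Under $\mathbb P$, the label is independent of the other variables given $\eta$. Under $\mathbb Q$, we have $\hat f=\eta+\bar z$. By simplicity, $(\Sigma,y)$ has the same law under both.

Let $Z_t$ be conditionally centered normal with variance $N_0/(2t)-U_t$. Let $\mathbb Q_t$ and $\mathbb P_t$ be the corresponding laws of $(\Sigma,y,h+Z_t,\hat f+Z_t)$. Apply (5) to a countable dense set of continuous functions of the approximants, and average using Jensen's inequality. Add independent noise if $\lim N(h)<N_0$. The Donsker–Varadhan formula then gives
$$\mathrm{KL}(\mathbb Q_t\,\|\,\mathbb P_t)\le tN_0. \tag{15}$$

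Write $\bar\sigma^2=(N_0/s)^2\sigma^2$ and $u_0=2t/N_0$. The right side of (15) equals $u_0E\bar\sigma^2/2$. Put $u=u_0+u_0^2U_t$. Then $u\le2u_0$, and $1/u$ is at least the conditional variance of $Z_t$.

Let $Z$ be standard normal. Data processing and the chain rule give
$$EI(u)+E\mathcal K(u)\le u_0E\bar\sigma^2/2. \tag{16}$$
Here, conditionally on $\Sigma$, $I(u)$ is the mutual information between $y$ and $\sqrt u\,\bar z+Z$. The term $\mathcal K(u)$ is the divergence of the law of $\sqrt u\,\bar z+Z$ from the $\mathbb P$-law of $\sqrt u(\hat f-\eta)+Z$.

For uniformly bounded inputs, the Gaussian channel satisfies (Guo et al., 2005)
$$I(u)=u\bar\sigma^2/2-u^2\bar\sigma^4/4+o(u^2).$$
So (16) bounds $E[\bar\sigma^2U_t]$ uniformly in $t$, and $U=\sup_tU_t$ is integrable. By (14), $h\in L^2(\mathbb P)$, and $\rho^2=\operatorname{Var}_{\mathbb P}(h\mid\Sigma)$ satisfies
$$E[\bar\sigma^2\rho^2]\le E[\bar\sigma^2U]. \tag{17}$$
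By (15), $h$ is also finite under $\mathbb Q$. Hence $g$ is finite under both laws, and $\hat f=g+h$.

**The second-order term.** Fix $\Sigma$. If $E_{\mathbb P}[\hat f\mid\Sigma]\ne\eta$, the two laws defining $\mathcal K(u)$ are at total variation distance at least $c\sqrt u$. Pinsker's inequality then gives $\mathcal K(u)/u^2\to\infty$.

Otherwise, use the test function $u\chi$ in the Donsker–Varadhan formula, with $\chi$ smooth and compactly supported. Taylor expansion gives
$$\liminf_{u\to0}\mathcal K(u)/u^2\ge\tfrac12(\bar\sigma^2-\rho^2)E\chi''(Z)-\tfrac12\operatorname{Var}\chi(Z).$$
Letting $\chi(x)$ approach $(\bar\sigma^2-\rho^2)x^2/2$ gives the lower bound $(\bar\sigma^2-\rho^2)^2/4$.

Subtract the right side of (16), divide by $u_0^2$, and let $t\to0$. By Fatou's lemma, $E_{\mathbb P}[\hat f\mid\Sigma]=\eta$ almost surely, and
$$0\ge\tfrac12E[\bar\sigma^2U]-\tfrac14E\bar\sigma^4+\tfrac14E(\bar\sigma^2-\rho^2)^2=\tfrac12E[\bar\sigma^2(U-\rho^2)]+\tfrac14E\rho^4.$$
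By (17), $\rho=0$. Thus $\hat f\to\eta$ in $P$-measure, which completes the proof of Theorem 1(a) and 1(b). ■

## 7. Polynomial Stabilizers

We now prove Theorem 1(c). Since $a<n$, Lemma 3 with $e=y$ shows that, with probability at least $1/2$,
$$\|f\|_G\le C\sqrt l\,w(l^{1/n}).$$
Use Lemma 4 with $\epsilon=1$. For a large constant $K$, assign the lengths $\ell=w(\|\gamma\|)^2/w(Kl^{1/n})^2$. Since $w$ has the positive index $a/2$, for large $l$ we have
$$\log\mathcal Z\le CK^nl,\qquad N\le N_1:=CK^{-a/2},$$
where $C$ does not depend on $K$.

Discard the atoms with $\ell>l$, whose mass is at most $N_1$. Code the offset to precision $1/l$, and take the approximant $F$ with $t=K^n/N_1$. Its expected length is at most $CK^nl$. Its jumps and its variance are at most $1/t$. By Bernstein's inequality, for every $x$,
$$\Pr\{|F(x)-\hat f(x)|\ge1/2\}\le2e^{-ct}. \tag{18}$$

By symmetry, assume that $A=\{\eta>\epsilon\}$ has positive probability for some $\epsilon>0$. A fixed positive fraction of the samples lie in $A$ and have label $-1$. At these samples $\hat f\le-1$.

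Let $\pi_0$ be the probability, over a new input and $F$, that $x\in A$ and $F(x)<-1/2$. Apply (5) to $\lambda$ times the indicator of this event, and average over $F$. By (18),
$$c\lambda\le\log(1+e^\lambda\pi_0)+CK^n.$$
With $\lambda=C_3K^n$ and $C_3$ large, this forces $\pi_0\ge e^{-\lambda}$. Using (18) again,
$$P(x\in A,\ \hat f(x)<0)\ge e^{-C_3K^n}-2e^{-cK^n/N_1}.$$
For large fixed $K$, the right side is positive and independent of $l$. The excess error is at least $\epsilon$ times this number. ■

## 8. Conclusions

In this paper, we proved that learning a translation invariant kernel and its regularization parameter by margin maximization is Bayes consistent for every regular stabilizer. The stabilizer need not prevent memorization. When it is slowly varying, the regularization parameter can be removed, because high frequencies absorb the noise without changing the limiting decision. With polynomial decay of order less than the dimension, the hard method fails on every nontrivial admissible problem.

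Several questions remain open. First, the theorem assumes label noise everywhere, and it gives no rates of convergence. Second, part (c) does not cover faster decay, such as the hard method with a Gaussian stabilizer. Third, the result concerns exact optima, which for weak stabilizers involve exponentially large frequencies. It would be useful to know how much of it holds for solutions found by local search.
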